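\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}

\begin{document}

\begin{frontmatter}

\title{Momentum-based Distributed Optimization under Sector-Bound Nonlinearity: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient tracking lets a network of agents minimize a sum of private costs. The main theorem of Doostmohammadian and Rabiee (arXiv:2506.22855) asserts eigenvalue stability and exact convergence for a momentum-based version with sector-bound links. We show that this theorem is false as stated, so it cannot be proved at full strength, and that reducing the step size does not repair it. We then give a short, self-contained proof of a corrected theorem that keeps switching weight-balanced digraphs, non-convex local costs and discontinuous links. One Lyapunov inequality, built from pairwise absolute differences of the states, yields both convergence and the location of the eigenvalues, with no perturbation theory. A second short argument gives exact convergence for slope-restricted links under the original assumption on the costs.
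\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec_intro}

In distributed optimization, each agent knows one term of the objective and learns about the others through its neighbours. Gradient tracking (GT) does this with an auxiliary variable that estimates the average gradient \cite{nedic,qu}. Real networks change over time and distort the values they carry, for example by quantization. It is therefore natural to ask which guarantees of GT survive these effects.

For ideal links, Lyapunov proofs are known for continuous-time GT on undirected graphs \cite{carnevale} and for related dynamics on weight-balanced (WB) digraphs \cite{kia}. For sector-bound links, exact convergence is asserted in \cite{logscale,npgt} and, with momentum, in \cite{source}. The argument in \cite{source} differentiates repeated eigenvalues, factors a block determinant, and then infers nonlinear stability from the spectrum of a frozen matrix. On the other hand, even plain consensus with quantized states is known to reach only approximate agreement \cite{ceragioli,wei}. The same obstruction is present in GT. We know of no earlier correction of \cite{source}.

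Our proof borrows three ideas. Lemma~\ref{lem_order} is a case of the rearrangement inequality of Willems and Brockett \cite{willems}, and we include its proof. Hendrickx and Tsitsiklis \cite{hendrickx} used weighted sums of sorted states to show that consensus interactions are integrable in time. Lemma~\ref{lem_gini} is a version of their idea with inputs and nonlinear links; it uses Gini's mean difference, a known Lyapunov function in other models \cite{cao}. Finally, combining three error inequalities is standard for GT \cite{nedic,qu}, as is including the objective in the Lyapunov function \cite{scutari}. The contributions are as follows:
\begin{enumerate}[(i)]
\item Explicit examples refute \cite[Theorem~1]{source}. They show that the initialization, the step-size bound, the admissible sector and the claim of exactness all need to be changed.
\item Theorem~\ref{thm_main} proves corrected forms of both of its conclusions from one inequality. It covers sufficiently fine log-scale quantization, with a limiting error at most proportional to the quantization level.
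\item Corollary~\ref{cor_wide} and Theorem~\ref{thm_slope} give exact convergence for two classes of strictly increasing links with sectors of any width. On long directed cycles, the step-size bound of Theorem~\ref{thm_slope} for $\beta=0$ is sharp up to a constant factor.
\end{enumerate}

Section~\ref{sec_prob} fixes the setting, Section~\ref{sec_alg} contains the theorems and proofs, Section~\ref{sec_ex} gives the counterexamples, and Section~\ref{sec_con} states what remains open.

\textit{Notations:} A vector $y\in\mathbb R^{nm}$ has blocks $y_i\in\mathbb R^m$, entries $y_{ik}$, average $\bar y=\frac1n\sum_i y_i$ and disagreement $\Pi y=y-\one\otimes\bar y$. The norm $\|\cdot\|$ is Euclidean or spectral. An $n\times n$ matrix $L$ acts on $\mathbb R^{nm}$ as $L\otimes I_m$, and scalar maps act entrywise. Differential relations hold for almost every $t$.

\section{Terminology and Problem Statement} \label{sec_prob}

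A group of $n\ge2$ agents seeks to minimize $F=\frac1n\sum_i f_i$, where $f_i\in C^2(\mathbb R^m)$. As in \cite{source}, a minimizer $\bar x^*$ is assumed to exist. Put $x^*=\one\otimes\bar x^*$.

\begin{ass} \label{ass_cost}
For all $x\in\mathbb R^{nm}$, the matrices $H=\operatorname{diag}[\nabla^2f_i(x_i)]$ and $\bar H=\frac1n\sum_i\nabla^2f_i(x_i)$ satisfy $\|H\|\le\zeta$ and $\bar H\succ0$.
\end{ass}

In \cite{source} the first bound is one-sided, $H\preceq\zeta I$. The class of costs is the same, since that bound and $\bar H\succ0$ give $\|H\|\le(n-1)\zeta$. We write $\mu=\inf_x\lambda_{\min}(\bar H)\in[0,\zeta]$.

The network has measurable weights $W(t)=[w_{ij}(t)]\ge0$ and Laplacian $L=\operatorname{diag}(W\one)-W$.

\begin{ass} \label{ass_net}
The network is WB, that is, $\one^\top L=0$. There are constants $\lambda,d>0$ such that, at all times, $y^\top Ly\ge\lambda\|\Pi y\|^2$ for all $y$ and $\sum_jw_{ij}\le d$ for all $i$.
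\end{ass}

Balance gives $y^\top Ly=\frac12\sum_{i,j}w_{ij}\|y_i-y_j\|^2$. Hence such constants exist under arbitrary switching among finitely many strongly connected WB digraphs. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq_L}
\|Ly\|^2\le2d\,y^\top Ly,\qquad\text{and so}\qquad\|Ly\|\le2d\|\Pi y\|.
\end{equation}
We put $\chi=2d/\lambda\ge1$ and $M=n\sqrt{nm}\geq 2$.

\begin{ass} \label{ass_link}
The link map $g:\mathbb R\to\mathbb R$ is odd and non-decreasing, and $0<\kl\le g(a)/a\le\ku$ for $a\ne0$.
\end{ass}

To allow for jumps, let $G(a)=[g(a-),g(a+)]$. Call $(\kappa,\epsilon)$, with $\kappa>0$ and $\epsilon\ge0$, a \emph{resolution pair} of $g$ if
\begin{equation} \label{eq_res}
\|\Pi y\|\le\|\Pi u\|/\kappa+\epsilon\|y\|\qquad\text{for all } y\in\mathbb R^{nm},\ u\in G(y).
\end{equation}
In words, agreement of the transmitted values forces agreement of the states up to relative error $\epsilon$. Every $g$ in Assumption~\ref{ass_link} has the \emph{sector pair}
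\begin{equation} \label{eq_pair}
\kappa=\kl,\qquad\epsilon=\ku/\kl-1,
\end{equation}
because $\|y-u/\kl\|\le\epsilon\|y\|$. For example, the log-scale quantizer $g(a)=\operatorname{sgn}(a)\exp(\rho[\log|a|/\rho])$, where $[\cdot]$ rounds to the nearest integer, has $\epsilon=e^\rho-1$.

\section{Momentum-based Dynamics and Convergence Results} \label{sec_alg}

Let $\alpha>0$ and $0\le\beta<1$, and put $b=1-\beta$ and $\eta=\alpha/b$. The \textbf{HBNP-GT} dynamics of \cite{source} is
\begin{equation} \label{eq_dyn}
b\,\dot x=-Lu-\alpha z,\qquad\dot z=-Lv+H\dot x,
\end{equation}
with $u\in G(x)$ and $v\in G(z)$. For continuous $g$ this means $u=g(x)$ and $v=g(z)$. A solution is a locally absolutely continuous pair $(x,z)$ on $[0,\infty)$ that satisfies \eqref{eq_dyn}. This is the usual convention for quantized systems \cite{ceragioli,wei}, and it includes all classical solutions.

The \emph{frozen system} is obtained by fixing $L$, $H$ and $\Xi=\operatorname{diag}[\xi_{ik}]$ at their values at one time and state. Here $\xi_{ik}=g(x_{ik})/x_{ik}$, with any value in $[\kl,\ku]$ if $x_{ik}=0$. Setting $u=\Xi x$ and $v=\Xi z$ in \eqref{eq_dyn} gives a linear system with matrix
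\[
A_g=\begin{pmatrix}-L\Xi/b&-\eta I\\-HL\Xi/b&-L\Xi-\eta H\end{pmatrix}.
\]

Theorem~1 of \cite{source} concerns the initialization $z(0)=0$ and the range
\begin{equation} \label{eq_old}
\alpha\le|\operatorname{Re}\lambda_2|\,(1-\beta)^2/\zeta .
\end{equation}
It claims that $A_g$ has $m$ zero eigenvalues with all others in the left half-plane, and that $[x;z]\to[x^*;0]$. The number $\lambda_2$ is the leading non-zero eigenvalue of $A_g$ in the statement, and of the Laplacian in the proof. Section~\ref{sec_ex} refutes the theorem under both readings.

We use the standard GT initialization $z_i(0)=\nabla f_i(x_i(0))$ or, more generally,
\begin{equation} \label{eq_init}
\textstyle\sum_iz_i(0)=\sum_i\nabla f_i(x_i(0)).
\end{equation}
Since $\one^\top L=0$, this equality then holds at all times. Therefore
\begin{equation} \label{eq_track}
\dot{\bar x}=-\eta\bar z,\qquad\sqrt n\,\|\bar z-\nabla F(\bar x)\|\le\zeta\|\Pi x\|.
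\end{equation}

Two lemmas prepare the main result. Call $r,u\in\mathbb R^n$ \emph{similarly ordered} if one relabelling of the nodes makes both non-increasing. Equivalently, $(r_i-r_j)(u_i-u_j)\ge0$ for all $i,j$.

\begin{lem} \label{lem_order}
If $r$ and $u$ are similarly ordered, then $r^\top Lu\ge0$.
\end{lem}
\begin{proof}
After relabelling, each vector is a multiple of $\one$ plus a non-negative combination of indicators of the nested sets $\{1,\dots,k\}$. For $S\subseteq T$ we have $\one_S^\top L\one_T=-\one_S^\top L\one_{T^c}\ge0$ and $\one_T^\top L\one_S=-\one_{T^c}^\top L\one_S\ge0$, since $L$ has zero row and column sums and non-positive off-diagonal entries.
\end{proof}

The next lemma says that the spread of the states pays for the disagreement of the transmitted values, to the first power. Its weights $\pi_{ik}$ are needed only for the frozen system.

\begin{lem} \label{lem_gini}
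Fix $\pi_{ik}\in[1,1+\epsilon]$ and let $N(y)=\sum_k\sum_{i<j}|\pi_{jk}y_{ik}-\pi_{ik}y_{jk}|$. Let $y$ be locally absolutely continuous with $\dot y=-Lu+h$, where $(u_{ik})_i$ and $(y_{ik}/\pi_{ik})_i$ are similarly ordered for each $k$. Then
\[
\tfrac{d}{dt}N(y)\le-\lambda\|\Pi u\|+M\big(\|\Pi h\|+\epsilon\|h\|\big).
\]
\end{lem}
\begin{proof}
First let $m=1$. Fix a time $t$ at which $y$ and $N(y)$ are differentiable, and relabel so that $y_i/\pi_i$ and $u_i$ are non-increasing in $i$. Dropping the absolute values in $N$ gives the linear form with coefficients $r_i=\sum_{j>i}\pi_j-\sum_{j<i}\pi_j$. The function $N(y)-r^\top y$ is non-negative at all times and vanishes at $t$, so its derivative at $t$ is zero. Thus
\[
\tfrac{d}{dt}N(y)=r^\top\dot y\le-r^\top Lu+N(h).
\]
Now $r_i-r_{i+1}=\pi_i+\pi_{i+1}\ge2$, while $u_i-u_{i+1}\le2\|\Pi u\|$. So $\|\Pi u\|r-u$ is non-increasing, and Lemma~\ref{lem_order} gives
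\[
\|\Pi u\|\,r^\top Lu\ge u^\top Lu\ge\lambda\|\Pi u\|^2 .
\]
Hence $r^\top Lu\ge\lambda\|\Pi u\|$, trivially so if $\Pi u=0$. Also $|\pi_jh_i-\pi_ih_j|\le|h_i-h_j|+\epsilon(|h_i|+|h_j|)$, so $N(h)\le n(\|\Pi h\|_1+\epsilon\|h\|_1)$. To finish, sum these bounds over the $m$ coordinates. The norms of the $m$ coordinate vectors of $\Pi u$ add up to at least $\|\Pi u\|$, and $\|\cdot\|_1\le\sqrt{nm}\,\|\cdot\|$.
\end{proof}

\begin{theorem} \label{thm_main}
Under Assumptions~\ref{ass_cost}--\ref{ass_link}, let $(\kappa,\epsilon)$ be a resolution pair with
\begin{equation} \label{eq_cond}
5\epsilon+\frac{6M\zeta\,\alpha}{(1-\beta)\kappa\lambda}<\frac{\mu}{\chi M\zeta}.
\end{equation}
\begin{enumerate}[(a)]
\item Every solution of \eqref{eq_dyn} satisfying \eqref{eq_init} converges to an equilibrium $[x^\infty;0]$, and
\[
\|x^\infty-x^*\|\le\frac{4\zeta\epsilon}{\mu}\|x^*\|.
\]
If $g$ is strictly increasing, or if $x^*=0$, then $x^\infty=x^*$.
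\item If $(\kappa,\epsilon)$ is the sector pair \eqref{eq_pair}, then at every time and state $A_g$ has exactly $m$ zero eigenvalues, and all its other eigenvalues have negative real part.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I: one inequality for both systems.} For the nonlinear system take $\pi_{ik}=1$. For the frozen system in (b) take $\pi_{ik}=\ku/\xi_{ik}$. In either case Lemma~\ref{lem_gini} applies to the pairs $(bx,u)$ and $(z,v)$, and $(z,v)$ satisfies the inequality in \eqref{eq_res}. Put
\[
p=\frac{2d}{\alpha}\|\Pi u\|,\qquad q=\|\Pi z\|,\qquad s=\sqrt n\,\|\bar z\|,\qquad T=p+q+s,
\]
and let $K=\chi M$ and $\theta=M\zeta\eta/(\kappa\lambda)$. By \eqref{eq_L},
\[
\dot x=-\eta(\one\otimes\bar z+e),\qquad\text{where } e=Lu/\alpha+\Pi z\text{ and }\|e\|\le p+q.
\]
In particular $\|\dot x\|\le\eta T$ and $\|z\|\le T$. We have
\begin{align}
\frac{d}{dt}\,\frac{\chi N(x)}{\eta}&\le-p+Kq+K\epsilon T, \label{eq_1}\\
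\frac{d}{dt}\,\frac{N(z)}{\kappa\lambda}&\le-q+(\epsilon+2\theta)T, \label{eq_2}\\
\frac{d}{dt}\,\frac{s}{\eta\zeta}&\le-\frac\mu\zeta s+p+q. \label{eq_3}
\end{align}
Indeed, \eqref{eq_1} is Lemma~\ref{lem_gini} with $y=bx$ and $h=-\alpha z$. Inequality \eqref{eq_2} is Lemma~\ref{lem_gini} with $y=z$ and $h=H\dot x$, combined with \eqref{eq_res} and $\epsilon\le1$. For \eqref{eq_3}, averaging the $z$-equation gives
\[
\dot{\bar z}=-\eta\bar H\bar z-\frac\eta n\sum_i\nabla^2f_i(x_i)e_i,
\]
and the last term has norm at most $\eta\zeta\|e\|/\sqrt n$. Take the inner product with $\bar z/\|\bar z\|$. Where $s=0$, we have $\dot s=0$ almost everywhere, so \eqref{eq_3} holds there too.

Let $V\ge0$ be the sum of the three functions differentiated in \eqref{eq_1}--\eqref{eq_3}, with weights $2$, $3K$ and $1$. Since $K\ge2$ and $\mu\le\zeta$,
\[
\dot V\le-p-(K-1)q-\frac\mu\zeta s+K(5\epsilon+6\theta)T\le-cT,
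\]
where $c=\mu/\zeta-K(5\epsilon+6\theta)$ is positive by \eqref{eq_cond}. Hence $\int_0^\infty T\,dt<\infty$.

Both $\|\dot x\|\le\eta T$ and $\|\dot z\|\le(2d\ku+\zeta\eta)T$ are therefore integrable, so the solution converges. Choose times tending to infinity along which $T\to0$ and the bounded vector $u$ converges. This shows that the limit is $[x^\infty;0]$, and it gives a vector $u^\infty$ with $\Pi u^\infty=0$. In the nonlinear case $u^\infty\in G(x^\infty)$, since $G$ has a closed graph. In the frozen case $u^\infty=\Xi x^\infty$. So the limit is an equilibrium.

\textbf{Step II: the limit point.} We have $\nabla^2F\succeq\mu I$, so \eqref{eq_track} gives $\mu\sqrt n\|\bar x^\infty-\bar x^*\|\le\zeta\|\Pi x^\infty\|$. Together with \eqref{eq_res}, this yields
\[
\|x^\infty-x^*\|\le\frac{2\zeta}{\mu}\|\Pi x^\infty\|\le\frac{2\zeta\epsilon}{\mu}\big(\|x^\infty-x^*\|+\|x^*\|\big).
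\]
The bound in (a) follows because $2\zeta\epsilon/\mu\le\frac12$. If $g$ is strictly increasing, the intervals $G(a)$ are pairwise disjoint. Then $\Pi u^\infty=0$ forces $\Pi x^\infty=0$, and so $x^\infty=x^*$.

\textbf{Step III: the eigenvalues.} Step I did not use \eqref{eq_init}, so every solution of the frozen system converges. Thus each eigenvalue of $A_g$ has negative real part or is a semisimple zero. Kernel vectors are constant solutions, so by Step I they satisfy $z=0$ and $\Pi\Xi x=0$. Conversely, every such vector is in the kernel. The kernel therefore has dimension $m$.
\end{proof}

With the sector pair, \eqref{eq_cond} requires a narrow sector. Section~\ref{sec_ex_spec} shows that (b) needs such a restriction. Convergence often does not.

\begin{cor} \label{cor_wide}
Under Assumptions~\ref{ass_cost}--\ref{ass_link} with $\mu>0$, let $g$ be strictly increasing, and let $g(a)/a$ have limits as $a\to0$ and as $a\to\infty$. If $\alpha/(1-\beta)$ is small enough, every solution satisfying \eqref{eq_init} converges to $[x^*;0]$.
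\end{cor}
\begin{proof}
By Theorem~\ref{thm_main}(a), it suffices to find a resolution pair for each $\epsilon\in(0,1)$. The ratio $(g(a)-g((1-\epsilon)a))/a$ is locally bounded away from zero on $(0,\infty)$ and has positive limits at both ends. Let $2\kappa>0$ be its infimum.

Take $u\in G(a)$ and $u'\in G(a')$, where by symmetry $|a'|\le a$. If $a-a'>\epsilon a$, then $u-u'\ge g(c)-g((1-\epsilon)c)\ge2\kappa c$ for all $c<a$ close to $a$, so $u-u'\ge2\kappa a\ge\kappa(a-a')$. In all cases, then,
\[
(a-a')^2\le(u-u')^2/\kappa^2+\epsilon^2(a^2+a'^2).
\]
Summing over coordinates and pairs of nodes, and using $n\|\Pi y\|^2=\sum_{i<j}\|y_i-y_j\|^2$, gives \eqref{eq_res}.
\end{proof}

When the sector also bounds the slopes of $g$, a quadratic argument removes both the factor $M$ and the need for $\mu>0$.

\begin{theorem} \label{thm_slope}
Under Assumptions~\ref{ass_cost}--\ref{ass_link}, suppose that $\kl\le\frac{g(a)-g(a')}{a-a'}\le\ku$ for all $a\ne a'$. Put $\nu=\sqrt{\chi\ku/\kl}$. If
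\begin{equation} \label{eq_cond2}
\alpha\le\frac{(1-\beta)\kl\lambda}{3\nu\zeta},
\end{equation}
then every solution satisfying \eqref{eq_init} converges to $[x^*;0]$.
\end{theorem}
\begin{proof}
Let $\omega=\kl\lambda$ and $\tau=\alpha\zeta/\omega$, so that $\tau\le b/(3\nu)$. Apply Lemma~\ref{lem_order}, in each coordinate, to the pairs $(y,\,g(y)-\kl y)$ and $(\ku y-g(y),\,g(y))$. With \eqref{eq_L}, this gives
\[
y^\top Lg(y)\ge\omega\|\Pi y\|^2,\qquad\|Lg(y)\|^2\le2d\ku\,y^\top Lg(y).
\]
Keep $q$ and $s$ as above, and put $P=\zeta\sqrt{x^\top Lg(x)/\omega}$. Then $\zeta\|\Pi x\|\le P$ and $\zeta\|\dot x\|/\omega\le(\nu P+\tau\|z\|)/b$, where $\|z\|^2=q^2+s^2$. By \eqref{eq_dyn}, \eqref{eq_track} and Young's inequality,
\begin{align*}
\frac{d}{dt}\,\frac{b\zeta^2\|\Pi x\|^2}{\omega}&\le-2P^2+2\tau Pq\le-P^2+\tau^2q^2,\\
\frac{d}{dt}\,\frac{q^2}{\omega}&\le-2q^2+\frac{2q\zeta\|\dot x\|}{\omega}\le-q^2+\frac{2(\nu^2P^2+\tau^2\|z\|^2)}{b^2},\\
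\frac{d}{dt}\,\frac{2n(F(\bar x)-F(\bar x^*))}{\eta}&\le-2s^2+2sP\le-s^2+P^2.
\end{align*}
Let $U\ge0$ be the sum of the three differentiated functions, with weights $4$, $b^2/\nu^2$ and $1$. Since $\nu\ge1$ and $9\tau^2\le b^2/\nu^2\le1$,
\[
\dot U\le-P^2-3\tau^2q^2-\tfrac79s^2.
\]
The function $F$ is strictly convex and has a minimizer, so its sublevel sets are bounded. Hence $U\le U(0)$ and \eqref{eq_track} bound $x$ and $z$, and therefore their derivatives. The functions $\Pi x$ and $z$ are thus Lipschitz and square integrable, so they tend to zero. By \eqref{eq_track}, $\nabla F(\bar x)\to0$. As $\bar x$ is bounded and $\bar x^*$ is the only critical point, $\bar x\to\bar x^*$.
\end{proof}

\begin{rem}
The functions $V$ and $U$ do not depend on the current graph, so no dwell time is needed. The corresponding step in \cite{source} uses $\delta^\top A_g\delta\le\operatorname{Re}\lambda_2\,\|\delta\|^2$ with $\operatorname{Re}\lambda_2<0$. This does not follow from the spectrum of a non-normal matrix, and it fails on the kernel of $A_g$.
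\end{rem}

\section{Counterexamples} \label{sec_ex}

All examples have $m=1$ and $\zeta=1$, use a fixed graph with unit weights, and satisfy Assumptions~\ref{ass_cost}--\ref{ass_link}. Put $B=L\Xi$. Eliminating $z$ from \eqref{eq_dyn} shows that $\sigma$ is an eigenvalue of $A_g$ exactly when
\begin{equation} \label{eq_char}
D(\sigma):=\det\big((\sigma I+B)(b\sigma I+B)+\alpha\sigma H\big)=0.
\end{equation}
For two nodes, $B=\left(\begin{smallmatrix}\xi_1&-\xi_2\\-\xi_1&\xi_2\end{smallmatrix}\right)$ has eigenvalues $0$ and $\ell=\xi_1+\xi_2$, and $B^2=\ell B$.

\subsection{Quantization and Initialization}

Let $g$ be constant on an open interval, as every log-scale quantizer is. Choose $a_1\ne a_2$ in that interval, and let $n=2$ and $f_i(x)=\frac12(x-a_i)^2$. For all $\alpha$ and $\beta$,
\[
x(t)\equiv(a_1,a_2),\qquad z(t)\equiv0
\]
is a solution. It satisfies both $z(0)=0$ and \eqref{eq_init}, yet neither agent approaches $\bar x^*=(a_1+a_2)/2$.

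For $\beta=0$, the eigenvalues of $A_g$ are $0$, $-\alpha$ and the two roots of $(\sigma+\ell)^2+\alpha\sigma$. These roots tend to $-\ell$ as $\alpha\to0$. So for small $\alpha$, every non-zero eigenvalue $\sigma$ of $A_g$, $L$ or $B$ has $|\operatorname{Re}\sigma|\ge\alpha$. Thus \eqref{eq_old} holds under either reading, and \cite[Theorem~1]{source} is false. Taking $a_1,a_2$ near the ends of a quantization cell also shows that an error of order $\epsilon\|x^*\|$ does occur in Theorem~\ref{thm_main}(a).

The initialization $z(0)=0$ fails even for ideal links. Take $g(a)=a$ and $f_1(x)=f_2(x)=\frac12x^2$. Then $x\equiv(1,1)$, $z\equiv0$ is a solution, although $x^*=0$. The eigenvalue calculation is the same.

\subsection{Eigenvalues under Nonlinear Links} \label{sec_ex_spec}

Let $n=2$, $f_1(x)=\frac12x^2$ and $f_2(x)=-\frac c2x^2$, where $c=1-2\mu\in(0,1)$. The matrix in \eqref{eq_char} equals $b\sigma^2I+\alpha\sigma H+((1+b)\sigma+\ell)B$, so
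\[
D(\sigma)=\alpha\ell(\xi_2-c\,\xi_1)\sigma+O(\sigma^2)\qquad(\sigma\to0).
\]
Also $D(\sigma)\to+\infty$ as $\sigma\to+\infty$. If $\xi_1/\xi_2>1/(1-2\mu)$, then $A_g$ has a positive eigenvalue for \emph{every} $\alpha$ and $\beta$.

Any nonlinear $g$ in Assumption~\ref{ass_link} has two non-zero continuity points with different ratios $g(a)/a$. Start the agents at these points and take $\mu$ small. The positive eigenvalue then persists for small $t>0$. So a guarantee such as Theorem~\ref{thm_main}(b) must restrict the sector width to $O(\mu/\zeta)$ as $\mu/\zeta\to0$.

\subsection{Step Size on Directed Cycles}

Take the directed $n$-cycle with $n\ge10$, and let $g(a)=a$, $f_i(x)=\frac12x^2$ and $\beta=0$. Here $d=1$ and $\lambda=1-\cos(2\pi/n)$. The Laplacian has the eigenvalue $\ell=\lambda+\mathrm ic$, where $c=\sin(2\pi/n)$. Put
\[
\alpha_n=\frac{2\lambda^2}{c-\lambda},\qquad\sigma=\mathrm i(\lambda-c).
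\]
Then $(\sigma+\ell)^2+\alpha_n\sigma=0$, so $A_g$ has a non-zero imaginary eigenvalue when $\alpha=\alpha_n$. The resulting periodic solution has $\sum_ix_i=\sum_iz_i=0$, and hence satisfies \eqref{eq_init}.

Since $\lambda/c=\tan(\pi/n)<\frac13$, we have $\alpha_n<\lambda$. Thus \eqref{eq_old}, with the Laplacian eigenvalue, is insufficient even for ideal links and correct initialization. As $n\to\infty$ we have $\alpha_n\sim\sqrt2\,\lambda^{3/2}$, while \eqref{eq_cond2} permits $\alpha\le\lambda^{3/2}/(3\sqrt2)$. On this family, Theorem~\ref{thm_slope} is therefore asymptotically within a factor of $6$ of the best possible bound.

\section{Conclusions} \label{sec_con}

\subsection{Concluding Remarks}
The main theorem of \cite{source} does not hold as stated, and the results proved here are corrected versions of it. Under the standard initialization and condition \eqref{eq_cond}, a sum of three differential inequalities shows that trajectories have finite length. Convergence and the eigenvalue statement both follow from this estimate. The limit is the optimum for strictly increasing links, while any flat piece of $g$ creates non-optimal equilibria for some costs.

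\subsection{Future Research}
The dependence of \eqref{eq_cond} on $n$ and $m$ is probably conservative, and we do not claim that it covers the parameters simulated in \cite{source}. We have not determined whether a small step size gives convergence to some equilibrium for every instance of Assumptions~\ref{ass_cost}--\ref{ass_link}. Coarse quantizers remain open, as do links without slope bounds when $\mu=0$. Clipping on the whole real line has no positive lower sector bound and is not covered.

\end{document}
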